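# A Doubly Logarithmic Law for Timing Leakage in Discrete-Time Updating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server forwards rate $\lambda$ Bernoulli status updates to a monitor while an adversary watches the transmission times. The dumping policies of Sathyavageeswaran, Sarwate, Mandayam and Yates keep the Age of Information (AoI) finite, and their maximal leakage is linear in the number $n$ of slots. We determine the least growth of the leakage over all causal randomized policies. The server may send updates out of order, has any buffer size, and has a budget of dummy packets whose rate lies in $[0,1-\lambda)$.

If the buffer is finite and the dummy rate is zero, finite AoI forces linear leakage. Otherwise there is a critical age, below which every policy leaks linearly. Above it, up to the age at which dummies alone hide the source, the least leakage is $\log\log n+\log C$ bits within an arbitrarily small additive error, and we determine $C$. With an unlimited buffer and no dummies, the age of dumping every $\tau$ slots, for an integer $\tau>1/\lambda$, costs $\log\log n-\log\log(\lambda\tau)$ bits instead of $\lfloor n/\tau\rfloor$. If this server also knows $n$ in advance, every age above the critical one costs $\log\log\log n+o(1)$ bits.

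**Index Terms.** Age of information, maximal leakage, status updates, dummy traffic, timing channels, regular sequences.

## I. Introduction

A monitor that tracks a sensor needs fresh updates, and the Age of Information (AoI) measures how fresh they are [3]. Prompt forwarding, however, shows an eavesdropper when the sensor is active, even if every packet is encrypted. A server between the two can trade freshness for privacy by holding or discarding updates.

Sathyavageeswaran, Sarwate, Mandayam and Yates [1] studied this trade-off under maximal leakage (MaxL) [4]. Their best policy is deterministic accumulate-and-dump (DAD), which sends the freshest update every $\tau$ slots, together with a dithered version (D-DAD) for non-integer $\tau$. For rate $\lambda$ Bernoulli updates, DAD has AoI $1/\lambda+(\tau+1)/2$ and leaks $\lfloor n/\tau\rfloor$ bits in $n$ slots. Each slot of added age thus lengthens the time needed to leak a bit by two slots, a ratio they call the server efficiency. They ask whether an efficiency above 2 is possible. They also leave open the case in which the server may send a limited number of dummy packets.

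We treat both questions by studying the total leakage instead of its rate. Say that the server *has cover* if its buffer is unlimited or its dummy budget has positive rate. In the first case it needs no fake packets, because a scheduled slot can be filled with an old update that has not yet been sent. The general policy definition of [1] permits this. For Bernoulli updates and dummy rates below $1-\lambda$, our contributions are the following.

- For a server with cover we find two thresholds $\Delta_c<\Delta_0\le\infty$. The least leakage at AoI $\Delta$ is linear in $n$ for $\Delta<\Delta_c$, doubly logarithmic for $\Delta_c\le\Delta<\Delta_0$, and zero for $\Delta\ge\Delta_0$. Without cover it is linear at every finite age.
- For $\Delta_c<\Delta<\Delta_0$ we find the best constant in $\log\log n+\log C(\Delta)$. The lower bound holds for all causal randomized policies.
- Suppose $\Delta_c\le\Delta<\Delta_0$ and the age must be met with probability one. Then a leakage bound $\ell_n$ is achievable for large $n$ if and only if $\ell_n-\log\log n\to\infty$.
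- With an unlimited buffer, no dummies and a horizon $n$ known in advance, the least leakage is $\log\log\log n+o(1)$ for every $\Delta>\Delta_c$.

A server with cover therefore has leakage rate zero at a finite age, so its efficiency is infinite. What it cannot hide is that the source has stopped. If arrivals cease in slot $m$, its stored updates and its budget sustain the schedule only until about slot $\rho m$, where $\rho$ depends on the age. The adversary can then distinguish about $\log n/\log\rho$ stopping times. We show that asymptotically nothing else needs to be revealed.

Section II gives the model. Section III constructs our policies, and Section IV proves lower bounds. Section V combines them into the optimal trade-offs. Section VI evaluates examples, and Section VII concludes.

### A. Related Work

Issa, Wagner and Kamath [4] developed MaxL and applied it to queues and to accumulate-and-dump servers. The AoI–MaxL trade-off was introduced in [2] and optimized within two policy classes in [1]. Those policies all have positive leakage rate. We know of no published sublinear bound for this model, and of no published converse over all policies.

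Two ideas from security are closest to our construction. Predictive mitigation, due to Askarov, Zhang and Myers [5], [6], releases events on a public schedule and changes that schedule only after a misprediction. It bounds leakage by counting outputs, and obtains sublinear bounds at a price in performance. Padding a length to a geometric grid leaks $O(\log\log n)$ bits, as discussed by Nikitin et al. [7], and Simon et al. [8] compute optimal paddings under a multiplicative constraint. We use both ideas. In our problem the secret is an entire arrival sequence and no padding ratio is given. The ratio must be derived from the age constraint, against servers that adapt and randomize.

Saving a random resource in order to spend it on a fixed schedule is the save-and-transmit idea of Ozel and Ulukus [9]. Similar schemes are used for smart meter privacy [10] and for AoI with energy harvesting [11].

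Our proofs borrow three further tools. The optimality of regular sequences in queues goes back to Hajek [12], and we prove the version we need. Inequality (2) below appears in Esposito, Gastpar and Issa [13]. The grid used for a known horizon is of the kind used in batched bandits [14].

## II. System Model

**Notation.** Logarithms are base 2, $v^+=\max(v,0)$ and $\bar\lambda=1-\lambda$. For a binary sequence $y$, let $N_y(t)=y_1+\dots+y_t$. Let $V_y(t)=t-s$, where $s$ is the last slot before $t$ with $y_s=1$, or $s=0$ if there is none.

We use McDiarmid's inequality [15]. If a function of $m$ independent bits changes by at most $d$ when one bit changes, then it exceeds its mean by $v>0$ or more with probability at most $\exp(-2v^2/(md^2))$. The same bound holds for the lower tail.

The arrivals $X_1,X_2,\dots$ are i.i.d. Bernoulli with parameter $\lambda\in(0,1)$. As in [1], an update that arrives in slot $t$ has time stamp $t-1$.

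### A. Server Policies

The server has a buffer of size $B\in\{1,2,\dots,\infty\}$. In slot $t$ it acts as follows.

1. It adds the new arrival, if any, to its stored updates. It discards any of them that it wishes, keeping at most $B$.
2. It sends one stored update, or a dummy packet, or nothing. A sent update leaves the buffer.

The adversary sees $Y_t=1$ if a packet is sent and $Y_t=0$ otherwise. A *policy* makes these decisions as functions of $X^t$ and of a private seed $W$ independent of the arrivals. It may depend on $\lambda$.

For every input, every seed and every $t$, at most $\delta_t$ dummies may be sent in the first $t$ slots. The budget $\delta_t\ge0$ is nondecreasing, and $\delta_t/t\to\delta\in[0,\bar\lambda)$. The general model of [1] is $B=\infty$, $\delta_t=0$. The server *has cover* if $B=\infty$ or $\delta>0$.

### B. Information Leakage

**Definition 1** (Issa et al. [4]). The MaxL over $n$ slots is
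$$\mathcal L_n=\log\sum_{y^n}\max_{x^n\in\{0,1\}^n}P(y^n|x^n).\tag{1}$$

For a deterministic policy, $2^{\mathcal L_n}$ is the number of possible outputs. Causality and the triangle inequality for the maximum give $\mathcal L_m\le\mathcal L_n$ for $m\le n$. Bounding $P(y^n|x^n)$ by its maximum shows that, for any set $\mathcal E$ of pairs,
$$P\big((X^n,Y^n)\in\mathcal E\big)\le2^{\mathcal L_n}\max_{y^n}P\big((X^n,y^n)\in\mathcal E\big).\tag{2}$$

### C. Age of Information

The age $A(t)$ is $t$ minus the largest time stamp sent before slot $t$. The age at the server, $Z(t)$, is $t$ minus the largest time stamp that has arrived by slot $t$. By convention an update arrived and was sent in slot 0. Hence $Z(t)\le t+1$ and $P(Z(t)>k)=\bar\lambda^k$ for $0\le k\le t$.

The monitor holds nothing that arrived after the last transmission, so
$$A(t)\ge V_Y(t)+Z\big(t-V_Y(t)\big).\tag{3}$$

**Definition 2.** Let $\bar A_n=\frac1n\sum_{t=1}^nA(t)$ and $\bar A=\limsup_n\bar A_n$. The *AoI* of a policy is $\mathrm E[\bar A]$. Its *ensemble AoI* is $\limsup_n\mathrm E[\bar A_n]$.

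Both notions agree with the definition in [1] for stationary ergodic age processes. Our exact constant refers to the first. Comparison with the zero-delay server gives $\bar A\ge1+1/\lambda$ almost surely.

### D. Trade-offs

We ask how slowly $\mathcal L_n$ can grow when the AoI is at most $\Delta<\infty$. Except in Section V-C, one policy must serve for all $n$. The answer involves
$$\Phi(r)=\frac1\lambda+\sum_{k\ge0}(1-kr)^+,\qquad r>0,\tag{4}$$
with $\Phi(0)=\infty$. This function is continuous and strictly decreasing on $(0,1]$, and constant for $r\ge1$. Let $R:[1+1/\lambda,\infty)\to(0,1]$ be its inverse.

If $\tau\ge1$ has fractional part $p$, then
$$\Phi(1/\tau)=\frac1\lambda+\frac{\tau+1}2+\frac{p(1-p)}{2\tau}.$$
This is the AoI of D-DAD with mean period $\tau$ found in [1].

## III. Checkpointed Dumping Policies

The *dumping server* on a binary schedule $y$ keeps its $B$ freshest stored updates. Whenever $y_t=1$ it sends the freshest of them, or a dummy if it has none. Its output is $y$, and (3) holds with equality. It may exceed the budget, and our policies will choose $y$ so that it never does.

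### A. Age of a Fixed Schedule

Call $y$ *$r$-regular*, for $r\in(0,1]$, if $N_y(t)=\lfloor v_1+\dots+v_t\rfloor$ with $0\le v_t\le r$ and $v_t\to r$. The basic example is the schedule $u^r$ with $N_{u^r}(t)=\lfloor rt\rfloor$.

**Lemma 1** (Age of a Fixed Schedule).

(a) For every $y$ and $n$,
$$\frac1n\sum_{t\le n}V_y(t)\ \ge\ \Phi\Big(\frac{N_y(n)+1}n\Big)-\frac1\lambda\ \ge\ \frac n{2N_y(n)+2}.$$

(b) The dumping server on a fixed $y$ has $\mathrm E[A(t)]\le V_y(t)+1/\lambda$. If $V_y$ is bounded, then $\bar A_n-\frac1n\sum_{t\le n}V_y(t)\to1/\lambda$ almost surely.

(c) If $y$ differs from an $r$-regular schedule in finitely many slots, then $V_y$ is bounded and $\frac1n\sum_{t\le n}V_y(t)\to\Phi(r)-1/\lambda$.

The proof is in Appendix A.

### B. The Supply of Real Updates

For the dumping server on input $x$ and schedule $y$, let $b_t$ be the buffer content after slot $t$, and let $e_t$ indicate a dummy. Then $b_0=0$ and
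$$\tilde b_t=\min(B,b_{t-1}+x_t),\qquad e_t=(y_t-\tilde b_t)^+,\qquad b_t=(\tilde b_t-y_t)^+.\tag{5}$$
Define
$$F_m(x,y)=\sum_{t\le m}e_t,\qquad G_m(x,y)=N_y(m)-F_m(x,y)+b_m.$$
Thus $G_m$ counts the real updates that have been sent or are still stored. It is nondecreasing in $m$ and at most $N_x(m)$, with equality when $B=\infty$.

**Lemma 2** (Supply of Real Updates). There is a continuous concave function $\psi:[0,1]\to[0,\lambda]$, depending only on $B$ and $\lambda$, with $\psi(1)=\lambda$ and the following properties.

(a) Under any policy, with input $x$ and output $y$, at most $G_m(x,y)$ updates have been sent or are stored at the end of slot $m$. Changing one bit of $x$ changes $G_m(x,y)$ by at most 1.

(b) $\mathrm E[G_m(X,y)]\le m\,\psi(N_y(m)/m)+O(1)$, uniformly in $m$ and in the fixed schedule $y$.

(c) $\mathrm E[G_m(X,u^r)]/m\to\psi(r)$ for rational $r\in(0,1]$.

(d) If $B=\infty$, then $\psi\equiv\lambda$. If $B<\infty$, then $\lambda r\le\psi(r)<r$ for $r>0$. If $B=1$, then $\psi(r)=\sum_{k\ge1}\lambda^2\bar\lambda^{k-1}\min(1,kr)$.

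The proof is in Appendix B. By part (a), every policy satisfies
$$N_y(t)\le G_m(x,y)+\delta_t\quad\text{if $t\ge m$ and no update arrives in }(m,t].\tag{6}$$
So a rate $r$ schedule whose source stops in slot $m$ can continue until about slot $\rho(r)m$, where
$$\rho(r)=\frac{\psi(r)}{r-\delta},\qquad\delta<r\le1.\tag{7}$$

Suppose the server has cover. Both $\psi(r)/r$ and $r/(r-\delta)$ are positive and nonincreasing, and at least one is strictly decreasing. Hence $\rho$ decreases strictly from $\infty$ to $\lambda/(1-\delta)<1$. Let $r_c$ solve $\rho(r_c)=1$. Without cover $\rho<1$ everywhere, and we set $r_c=0$. The two thresholds are
$$\Delta_c=\Phi(r_c),\qquad\Delta_0=\Phi(\delta).$$
For $B=\infty$ the critical age is $\Delta_c=\Phi(\lambda+\delta)$.

### C. Checkpointed Accumulate-and-Dump (CAD)

A *checkpointed policy* is a dumping server whose schedule is chosen one epoch at a time. At the end of a checkpoint slot $m$, it proposes dumps up to the next checkpoint $m'$. Let $y$ be the past output followed by this proposal. The proposal is carried out if
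$$N_y(t)\le G_m(x,y)+\delta_t\qquad\text{for all }m<t\le m'.\tag{8}$$
Otherwise a *failure* occurs at $m$. The server is silent outside accepted epochs.

Such a policy obeys the budget on every input. Indeed, if it sends a dummy in slot $t$, then $b_t=0$, and so $F_t=N_y(t)-G_t\le N_y(t)-G_m\le\delta_t$.

The test is also monotone. Induction on (5) shows that deleting dumps cannot increase $F_m$ or decrease $b_m$. Since $N_y(t)-G_m=N_y(t)-N_y(m)+F_m-b_m$, if (8) holds for a schedule $u$, it holds for every $y\le u$.

The CAD policy has parameters $r$, $\gamma>1$ and $T$. Let $\kappa=\lceil4/\lambda\rceil$.

- **Normal mode.** The first checkpoint is $T$, and checkpoint $m$ is followed by $\lceil\gamma m\rceil$. The proposed dumps are those of $u^r$.
- **Recovery.** After a failure at $m$, in either mode, put $Q=2^{\lceil\sqrt m\rceil}$. Until the next failure, the checkpoints are $Q^2,Q^3,\dots$ and the proposed dumps are at the multiples of $\kappa Q$.

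Recovery is slow enough to add few outputs, and fast enough to add little to the expected age.

**Theorem 1** (CAD Leakage and Age). Suppose the server has cover. Let $r\in(\delta,r_c)$ be rational, $1<\gamma<\rho(r)$ and $\epsilon>0$. For large enough $T$, the AoI and the ensemble AoI of CAD are at most $\Phi(r)+\epsilon$, and
$$2^{\mathcal L_n}\le2+\Big(\frac1{\log\gamma}+\epsilon\Big)\log n\qquad\text{for all }n.$$

*Proof.* We first bound the probability of a failure. Choose $\eta>0$ with $\gamma(r-\delta+\eta)<\psi(r)-\eta$. For large $T$, by monotonicity, a normal checkpoint $m$ passes whenever $G_m(X,u^r)\ge(\psi(r)-\eta)m$. By Lemma 2(a),(c) and McDiarmid's inequality, this condition is violated with probability at most $e^{-\eta^2m/2}$.

In recovery from a failure at $m$, we have $N_y(t)\le m+t/(\kappa Q)$. There are two cases, both for large $T$.

- If $\delta>0$, this is at most $2t/Q\le\delta_t$ for $t>Q^2$, so no test fails.
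- If $\delta=0$, then $B=\infty$. In the epoch following $s=Q^j$ we have $N_y(t)\le m+\lambda s/4\le\lambda s/2$. A failure at $s$ therefore implies $N_X(s)<\lambda s/2$, whatever the earlier failures were. This event has probability at most $e^{-\lambda^2s/2}$.

Hence there is $\alpha>0$, independent of $T$, such that a failure occurs in slot $m$ with probability at most $2e^{-\alpha m}$. Almost surely there are finitely many failures.

Next we bound the age. If there is no failure, the output is $u^r$ with its first $T$ slots set to zero. By Lemma 1, this event contributes at most $\Phi(r)$ to either notion of AoI.

Let $\mathcal F_m$ be the event that the last failure is at $m$. On $\mathcal F_m$ the output is one of finitely many fixed schedules, each with
$$V_Y(t)\le Q^2+\kappa Q\le g(m):=2\cdot4^{\lceil\sqrt m\rceil}\qquad\text{for all }t.$$
So $\bar A\le g(m)+1/\lambda$ almost surely on $\mathcal F_m$, by Lemma 1(b). Also $A(t)\le g(m)+Z((t-g(m))^+)$ on $\mathcal F_m$, and $\mathrm E[Z(s)^2]\le2/\lambda^2$ for all $s$. By the Cauchy–Schwarz inequality, failures contribute at most
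$$\sum_{m\ge T}\Big(2g(m)e^{-\alpha m}+\frac2\lambda e^{-\alpha m/2}\Big)$$
to either notion of AoI. This tends to 0 as $T\to\infty$.

Finally we count outputs. The output $y^n$ is determined by the list of failures before slot $n$. For a nonempty list $\omega$ allowed by the checkpoint rules, let $m(\omega)$ be its last entry, and give it weight $m(\omega)^{-1/2}$.

The lists of length one have total weight at most $T^{-1/2}/(1-\gamma^{-1/2})$. The one-step extensions of $\omega$ have total weight $\sum_{j\ge2}Q^{-j/2}\le2/Q$, which is at most half the weight of $\omega$ for large $T$. So all nonempty lists together weigh at most $2T^{-1/2}/(1-\gamma^{-1/2})\le\epsilon$.

At most $1+\log n/\log\gamma$ lists of length one end before slot $n$. Each $\omega$ has at most $\log n/\log Q\le m(\omega)^{-1/2}\log n$ one-step extensions that end before slot $n$. Summing over $\omega$ and adding the empty list gives the claim. ∎

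## IV. Leakage of Arbitrary Policies

### A. Typical Slots

A policy that leaks little cannot time its transmissions to match the arrivals. Write $\nu(m)=N_Y(m)/m$. Call slot $m$ *$\epsilon$-typical* if
$$G_m(X,Y)\le m\big(\psi(\nu(m))+\epsilon\big)\qquad\text{and}\qquad\bar A_m\ge(1-\epsilon)\,\Phi\big(\nu(m)+1/m\big).\tag{9}$$

**Lemma 3** (Typical Slots). For each $\epsilon\in(0,1)$ there is $\alpha>0$ such that, for all large $m$ and every policy, slot $m$ is $\epsilon$-typical with probability at least $1-2^{\mathcal L_m}e^{-\alpha m}$.

The proof is in Appendix C.

### B. Stopping the Source

Fix $1\le m_0\le n$ and a function $\Gamma(m,y)$ that depends only on $m$ and $y^m$. We think of $\Gamma$ as the adversary's bound on the server's supply. Given $y^n$, put $t_0=m_0$, and let $t_{k+1}$ be the first $t\in(t_k,n]$ with
$$N_y(t)>\Gamma(t_k,y)+\delta_t.$$
This produces times $t_0<\dots<t_{J-1}$, where $J=J(y^n)\ge1$. Let $\mathcal G$ be the event that $G_m(X,Y)\le\Gamma(m,Y)$ for all $m_0\le m\le n$.

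**Lemma 4** (Stopping the Source). Every policy satisfies $2^{\mathcal L_n}\ge\mathrm E\big[J(Y^n)\,\mathbf 1_{\mathcal G}\big]$.

*Proof.* Write $Y^n=\pi(X^n,W)$ and fix $k\ge0$. On $\mathcal G\cap\{J>k\}$, define
$$\tilde Y=\pi\big(X^{t_k}0^{n-t_k},W\big).$$
By causality $\tilde Y$ agrees with $Y$ through slot $t_k$, so it has the same times $t_0,\dots,t_k$. By (6), $N_{\tilde Y}(t)\le G_{t_k}(X,Y)+\delta_t\le\Gamma(t_k,\tilde Y)+\delta_t$ for all $t>t_k$. Hence $J(\tilde Y)=k+1$.

Now fix $y$ with $J(y)=k+1$, and let $m=t_k(y)$. The event $\tilde Y=y$ implies $\pi(X^m0^{n-m},W)=y$. Here $m$ is not random and $W$ is independent of $X$, so this event has probability at most $\max_xP(y|x)$. Therefore
$$P\big(\mathcal G\cap\{J>k\}\big)\le\sum_{y:\,J(y)=k+1}\max_xP(y|x).$$
Summing over $k$ proves the lemma. ∎

We record two consequences of the definition, both valid on $\mathcal G$. If $m_0\le t\le n$ and $t_k$ is the last of the times not exceeding $t$, then
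$$N_Y(t)\le\Gamma(t_k,Y)+\delta_t.\tag{10}$$
For $t=t_k$ this uses (6). Setting $t_J=n$, it follows that
$$N_Y(t_{k+1})\le\Gamma(t_k,Y)+\delta_{t_{k+1}}+1,\qquad0\le k<J.\tag{11}$$

### C. The Lower Bound

Define the nonincreasing function
$$c(a)=\begin{cases}\infty,&a\le\Delta_c,\\ 1/\log\rho(R(a)),&\Delta_c<a<\Delta_0,\\ 0,&a\ge\Delta_0.\end{cases}\tag{12}$$

**Theorem 2** (Leakage Lower Bound). Suppose the server has cover. Every policy with $\bar A<\infty$ almost surely satisfies
$$\liminf_{n\to\infty}\frac{2^{\mathcal L_n}}{\log n}\ge\mathrm E\big[c(\bar A)\big].$$
The left side is also positive for every policy whose ensemble AoI is less than $\Delta_0$.

*Proof.* Restrict $n$ to a subsequence that attains the limit inferior, which we may assume finite. Fix $\epsilon\in(0,1)$, and take
$$m_0=\lceil(\log n)^2\rceil,\qquad\Gamma(m,y)=m\big(\psi(N_y(m)/m)+\epsilon\big).$$
Since $2^{\mathcal L_m}\le2^{\mathcal L_n}=O(\log n)$, Lemma 3 shows that all slots in $[m_0,n]$ are $\epsilon$-typical with probability $1-o(1)$. This event implies $\mathcal G$. With probability $1-o(1)$ we also have $\bar A_m\le\bar A+\epsilon$ for all $m\ge m_0$. On both events, for large $n$, (9) gives
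$$\nu(m)\ge r_\epsilon:=R\Big(\frac{\bar A+\epsilon}{1-\epsilon}\Big)-\epsilon,\qquad m_0\le m\le n.$$

Suppose $r_\epsilon\ge\delta+2\epsilon$. The function $\rho_\epsilon(v)=(\psi(v)+\epsilon)/(v-\delta-\epsilon)$ is nonincreasing on $(\delta+\epsilon,1]$, for the same reason as $\rho$. Put
$$\tilde\rho=\max\{1+\epsilon,\rho_\epsilon(r_\epsilon)\},\qquad h_k=N_Y(t_k)-(\delta+\epsilon)t_k>0.$$
For large $n$ we have $\delta_t+1\le(\delta+\epsilon)t$ whenever $t\ge m_0$. So (11) yields
$$h_{k+1}\le\Gamma(t_k,Y)=h_k\,\rho_\epsilon(\nu(t_k))\le\tilde\rho\,h_k.$$
Since $h_0\le m_0$ and $h_J\ge\epsilon n$, we obtain $J\ge\log(\epsilon n/m_0)/\log\tilde\rho$.

Let $c_\epsilon(\bar A)=1/\log\tilde\rho$ when $r_\epsilon\ge\delta+2\epsilon$, and let it be 0 otherwise. This variable is bounded and does not depend on $n$. Lemma 4 gives
$$2^{\mathcal L_n}\ge\big(\mathrm E[c_\epsilon(\bar A)]-o(1)\big)\log n.$$
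As $\epsilon\to0$, we have $\liminf c_\epsilon(a)\ge c(a)$ for every $a\ge1+1/\lambda$. Fatou's lemma proves the first claim.

Now let the ensemble AoI be $\Delta<\Delta_0$. Choose $a\in(\Delta,\Delta_0)$, and then $\epsilon$ with $R(a/(1-\epsilon))\ge\delta+3\epsilon$. By Markov's inequality, uniformly in $m\in[m_0,n]$, with probability at least $1-\Delta/a-o(1)$ we have $\bar A_m\le a$ and all slots in $[m_0,n]$ are typical.

On this event $\nu(m)\ge\delta+2\epsilon$. Since $\Gamma(t_k,Y)\le2t_k$, (10) places one of $t_0,\dots,t_{J-1}$ in $[\epsilon m/2,m]$. The choices $m=m_0\lceil3/\epsilon\rceil^j\le n$ give $\Omega(\log n)$ disjoint intervals of this form. Hence $\mathrm E[J\mathbf 1_{\mathcal G}]=\Omega(\log n)$, and Lemma 4 proves the second claim. ∎

## V. Optimal Policies

### A. The Age-Leakage Trade-off

For a server with cover, let $C$ be the greatest convex function below $c$ on $(\Delta_c,\infty)$. Equivalently, $C(\Delta)$ is the infimum of $pc(a_1)+(1-p)c(a_2)$ over mixtures with $pa_1+(1-p)a_2=\Delta$.

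The function $C$ is finite, continuous and nonincreasing. It is positive on $(\Delta_c,\Delta_0)$, because for each $a$ in this interval $c$ dominates the convex function $v\mapsto c(a)(a-v)^+/(a-\Delta_c)$.

**Theorem 3** (Optimal Growth of the Leakage). Let $1+1/\lambda\le\Delta<\infty$.

(a) If $\Delta<\Delta_c$, every policy with AoI at most $\Delta$ has $\liminf_n\mathcal L_n/n>0$. Without cover, this applies to every $\Delta$.

(b) If $\Delta_c<\Delta<\Delta_0$, every policy with AoI at most $\Delta$ has
$$\mathcal L_n\ge\log\log n+\log C(\Delta)-o(1).$$
For each $\epsilon>0$, some policy with AoI at most $\Delta$ has
$$\mathcal L_n\le\log\log n+\log C(\Delta)+\epsilon\qquad\text{for all large }n.$$

(c) If $\Delta\ge\Delta_0$, some policy with AoI at most $\Delta$ has $\mathcal L_n=0$ for all $n$.

The same statements hold for the ensemble AoI, with the lower bound in (b) replaced by $\log\log n-O(1)$.

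*Proof.* (a) Suppose $\mathcal L_n=o(n)$ along a subsequence. Choose $r\in(r_c,1]$ with $\Phi(r)>\Delta$. The continuous function $v-\delta-\psi(v)$ is positive on $[r,1]$. Choose $\epsilon$ so that this function exceeds $2\epsilon$ there, and so that $(1-\epsilon)\Phi(r)>\Delta+\epsilon$.

Along the subsequence, slot $n$ is $\epsilon$-typical with probability tending to 1. On that event (6) and (9) give $\nu(n)\le\psi(\nu(n))+\epsilon+\delta_n/n$. For large $n$ this forces $\nu(n)<r$, and hence $\bar A_n\ge\Delta+\epsilon$. So the ensemble AoI exceeds $\Delta$, and $\bar A\ge\Delta+\epsilon$ almost surely.

(c) Here $\delta>0$. Take the $\delta$-regular schedule with $v_t=\inf_{s\ge t}\delta_s/s$. It has $N_y(t)\le tv_t\le\delta_t$, so the dumping server can follow it on every input. The leakage is zero, and the age is $\Phi(\delta)$ by Lemma 1.

(b) If $P(\bar A\le\Delta_c)>0$, then $\mathrm E[c(\bar A)]=\infty$. Otherwise Jensen's inequality gives $\mathrm E[c(\bar A)]\ge C(\mathrm E[\bar A])\ge C(\Delta)$. Both lower bounds now follow from Theorem 2.

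For the upper bound, use the continuity of $C$ to choose a mixture of $a_1,a_2>\Delta_c$ whose mean is strictly below $\Delta$ and whose cost $pc(a_1)+(1-p)c(a_2)$ is close to $C(\Delta)$. If $a_i\ge\Delta_0$, take the policy of part (c). Otherwise take CAD with $r$ close to $R(a_i)$, $\gamma$ close to $\rho(r)$ and $T$ large.

The server chooses between the two policies with one private coin of bias $p$. Both notions of AoI are convex under this mixing, and so is $2^{\mathcal L_n}$, by (1). Theorem 1 completes the proof. ∎

The constant is simplest in the model of [1].

**Corollary 1** (Leakage at the Age of DAD). Let $B=\infty$ and $\delta_t=0$. Let $\tau>1/\lambda$ be an integer, and let $\Delta=1/\lambda+(\tau+1)/2$. Then $C(\Delta)=1/\log(\lambda\tau)$. In the sense of Theorem 3(b), the least leakage is
$$\log\log n-\log\log(\lambda\tau).$$

*Proof.* Here $\rho(r)=\lambda/r$. The formula for $\Phi(1/\tau)$ in Section II-D gives $1/R(a)\le2a-2/\lambda-1$, with equality when $1/R(a)$ is an integer. So $c(a)\ge1/\log(2\lambda a-2-\lambda)$ on $(\Delta_c,\infty)$. The right side is convex and equals $c$ at $a=\Delta$. ∎

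### B. Almost-Sure Age Guarantees

CAD has a large long-run age on a rare event. The next result gives the price of excluding that event. It also covers the critical age $\Delta_c$.

**Theorem 4** (Almost-Sure Trade-off). Suppose the server has cover and $\Delta_c\le\Delta<\Delta_0$. Let $\ell_n$ be any real sequence. There is a policy with $\bar A\le\Delta$ almost surely and $\mathcal L_n\le\ell_n$ for all large $n$ if and only if $\ell_n-\log\log n\to\infty$.

The proof is in Appendix D.

### C. A Known Horizon

A server that knows $n$ can tolerate a large age in the early slots, so it needs far fewer checkpoints.

**Theorem 5** (Known Horizon). Let $B=\infty$, $\delta_t=0$ and $\Delta>\Phi(\lambda)$. Let $\mathcal L_n^*$ be the infimum of $\mathcal L_n$ over policies, which may depend on $n$, with $\mathrm E[\bar A_n]\le\Delta$. Then
$$2^{\mathcal L_n^*}=\log\log n+O(1).$$
In particular, $\mathcal L_n^*=\log\log\log n+o(1)$.

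*Proof.* Apply Lemma 4 with $m_0=1$ and $\Gamma(m,y)=m$, so that $\mathcal G$ always holds. By (11), $N_Y(t_{k+1})\le t_k+1$. By (3) and Lemma 1(a),
$$n\bar A_n\ge\frac{t_{k+1}^2}{2t_k+4}\ge\frac{t_{k+1}^2}{6t_k}.$$
Thus $w_k=6n\bar A_n/t_k$ satisfies $w_{k+1}^2\ge w_k$. Since $w_0\ge n$ and $w_J=6\bar A_n$, we get $J\ge\log\log n-\log\log(6\bar A_n)$. Jensen's inequality gives
$$2^{\mathcal L_n}\ge\log\log n-\log\log(6\Delta).$$
The matching policy is constructed in Appendix E. ∎

## VI. Numerical Results

We evaluate the formulas at $\lambda=1/2$, where the zero-delay server has AoI 3. For $B=1$ and integer $\tau$, Lemma 2(d) gives $\psi(1/\tau)=(1-\bar\lambda^\tau)/\tau$. So $r_c=1/\tau$ exactly when $\delta=\bar\lambda^\tau/\tau$.

| Buffer $B$ | Dummy rate $\delta$ | Critical age $\Delta_c$ | Zero-leakage age $\Delta_0$ |
|---|---|---|---|
| $\infty$ | $0$ | $3.5$ | $\infty$ |
| $1$ | $1/8$ | $3.5$ | $6.5$ |
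| $1$ | $1/64$ | $4.5$ | $34.5$ |
| $1$ | $1/2048$ | $6.5$ | $1026.5$ |
| finite | $0$ | $\infty$ | $\infty$ |

With an unlimited buffer, half a slot of added age already gives doubly logarithmic leakage.

The gain is also visible at finite $n$. Take $B=\infty$, no dummies, and CAD with $r=1/8$, $\gamma=2$ and $T=256$. Any checkpoint $m$ passes if $N_X(m)\ge m/4$, so it fails with probability at most $e^{-m/8}$. The probability of ever failing is below $2\cdot10^{-14}$. Summing $(g(m)+2)e^{-m/8}$ over the possible checkpoints, as in the proof of Theorem 1, shows that the AoI is below $6.501$.

In $n=2^{30}$ slots, 22 normal checkpoints can affect the output, and no recovery checkpoint is reached. Hence $\mathcal L_n\le\log23<4.6$ bits. Over the same period, DAD with AoI $6.5$ leaks $2^{27}\approx1.3\cdot10^8$ bits.

## VII. Conclusion and Future Work

For Bernoulli updates in this model, the least leakage at a given AoI is linear, doubly logarithmic or zero. In the middle regime a server with cover can keep the age of D-DAD while revealing little more than the rough time at which the source stops.

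Several questions remain. We have not determined the optimal leakage rate below $\Delta_c$, or the exact additive constant for the ensemble AoI. Our upper bounds on leakage hold for every source, but the age guarantees use the Bernoulli model, and a long outage of the source can silence CAD for much longer. Without dummies CAD also stores a linearly growing number of old updates. It would be useful to know the least leakage when the buffer grows more slowly.

## VIII. Appendix

### A. Proof of Lemma 1

(a) At most $k(N_y(n)+1)$ slots $t\le n$ have $V_y(t)\le k$. Therefore
$$\sum_{t\le n}V_y(t)=\sum_{k\ge0}\#\{t\le n:V_y(t)>k\}\ge\sum_{k\ge0}\big(n-k(N_y(n)+1)\big)^+.$$
The second inequality follows from $\sum_{k\ge0}(1-kr)^+\ge\int_0^\infty(1-vr)^+dv=1/(2r)$.

(b) Equality holds in (3), and $\mathrm E[Z(s)]$ increases to $1/\lambda$. This gives the first claim.

For $s<s'$, write $Z(s')=Z'+IZ(s)$, where $I$ indicates that $(s,s']$ contains no arrival and $(Z',I)$ is independent of $Z(s)$. Then $\mathrm{Cov}(Z(s),Z(s'))=\bar\lambda^{s'-s}\mathrm{Var}(Z(s))$. If $V_y$ is bounded, $S_n=\sum_{t\le n}Z(t-V_y(t))$ therefore has mean $n/\lambda+o(n)$ and variance $O(n)$. Chebyshev's inequality and the Borel–Cantelli lemma give $S_n/n\to1/\lambda$ almost surely along the squares. Since $S_n$ is increasing, the full limit follows.

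(c) Finitely many changes do not affect the claims, so let $y$ be $r$-regular. For $t>k$, we have $V_y(t)>k$ exactly when the preceding $k$ slots contain no dump. If $kr\le1$, each such window holds at most one dump. Dumps have density $r$, so empty windows have density $1-kr$. If $kr>1$, all late windows hold a dump, and in particular $V_y$ is bounded. Summing over $k$ gives the limit. ∎

### B. Proof of Lemma 2

For $B=\infty$ we have $G_m=N_x(m)$, and all claims hold with $\psi\equiv\lambda$. Assume $B<\infty$.

*A comparison inequality.* Suppose $\beta_0=0$ and that nonnegative numbers $\beta_t,e'_t$ satisfy
$$\beta_t+y_t\le\min(B,\beta_{t-1}+x_t)+e'_t,\qquad1\le t\le m.\tag{13}$$
We claim that
$$F_m(x,y)+(\beta_m-b_m)^+\le\sum_{t\le m}e'_t.\tag{14}$$
Put $q_t=(\beta_t-b_t)^+$. The right side of (13) is at most $\tilde b_t+q_{t-1}+e'_t$, and $b_t+y_t=\tilde b_t+e_t$. Hence
$$\beta_t-b_t+e_t\le q_{t-1}+e'_t.$$
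We may replace $\beta_t-b_t$ by $q_t$ here. If $e_t=1$, this is because $b_t=0$. If $e_t=0$, it is because the right side is nonnegative. Summing over $t$ gives (14).

*Part (a).* The buffer contents and dummy indicators of any policy satisfy (13). By (14),
$$N_y(m)-\sum_{t\le m}e'_t+\beta_m\le G_m(x,y),$$
which is the first claim. If $x'$ differs from $x$ in one slot, the dumping server on $x'$ satisfies (13) for $x$ once $e'_t$ is increased by 1 in that slot. So $G_m(x',y)-1\le G_m(x,y)$, and symmetry gives the second claim.

*Definition of $\psi$.* Emptying the buffer at the end of slot $m$ and restarting (5) is consistent with (13). Hence
$$F_{m+n}(x,y)\le F_m(x,y)+F_n\big(x_{m+1}^{m+n},y_{m+1}^{m+n}\big).\tag{15}$$
Let $\theta$ be uniform on $[0,1)$ and independent of $X$. Let $U^r$ be the stationary schedule with counts $\lfloor rt+\theta\rfloor$. By (15) and Fekete's lemma, $f(r)=\lim_n\mathrm E[F_n(X,U^r)]/n$ exists. Put $\psi(r)=r-f(r)$.

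*Regular schedules use the fewest dummies.* Let $U$ be any random schedule, independent of $X$, with $\mathrm E[N_U(t)]=rt$ for all $t$. We show that
$$\mathrm E[F_n(X,U^r)]\le\mathrm E[F_n(X,U)].\tag{16}$$
Fix $x$, run (5) on $(x,U)$, and set $p_t=\mathrm E_U[N_U(t)+b_t]$. Since $b_t+U_t\le B$ and $b_t+U_t\le b_{t-1}+x_t+e_t$, for $t\ge1$ we have
$$rt\le p_t\le r(t-1)+B,\qquad(p_t-p_{t-1}-x_t)^+\le\mathrm E_U[e_t].$$
Define
$$\beta_t=\lfloor p_t+\theta\rfloor-\lfloor rt+\theta\rfloor,\qquad e'_t=\big(\lfloor p_t+\theta\rfloor-\lfloor p_{t-1}+\theta\rfloor-x_t\big)^+.$$
Then $\beta_0=0$ and $\beta_t\ge0$. Moreover $\beta_t+U^r_t=\lfloor p_t+\theta\rfloor-\lfloor r(t-1)+\theta\rfloor$ is at most $B$ and at most $\beta_{t-1}+x_t+e'_t$. So (13) holds for the schedule $U^r$.

As $\theta$ varies, the quantity inside the positive part takes at most two consecutive integer values, with mean $p_t-p_{t-1}-x_t$. Hence $\mathrm E_\theta[e'_t]=(p_t-p_{t-1}-x_t)^+\le\mathrm E_U[e_t]$, and (14) gives (16).

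*Shape of $\psi$.* Taking $U$ in (16) to be a mixture of $U^{r_1}$ and $U^{r_2}$ shows that $f$ is convex. Also $f(0)=0$, $f(1)=\bar\lambda$ and $f(r)\ge(r-\lambda)^+$. So $\psi$ is concave and $\lambda r\le\psi(r)\le\min(r,\lambda)$. Concavity gives continuity in the interior, and these bounds give it at the endpoints.

*Part (b).* Let $U$ be a uniformly random shift of the periodic extension of $y^m$, so that $r=N_y(m)/m$. By (15), $\mathrm E[F_n(X,U)]\le(n/m)\,\mathrm E[F_m(X,y)]+2m$. With (16) this gives $\mathrm E[F_m(X,y)]\ge mf(r)$. Hence $\mathrm E[G_m(X,y)]\le m\psi(r)+B$.

*Part (c).* For rational $r$, every realization of $U^r$ is a shift of the periodic sequence $u^r$ by less than one period. By (15), $\mathrm E[F_m(X,u^r)]\le\mathrm E[F_m(X,U^r)]+O(1)$. So $\liminf_m\mathrm E[G_m(X,u^r)]/m\ge\psi(r)$. Part (b) and continuity give the matching upper bound.

*Part (d).* A block of $\lceil(B+1)/r\rceil$ slots contains at least $B+1$ dumps of $U^r$. If it contains no arrival, it contains a dummy. Thus $f(r)>0$ for $r>0$.

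For $B=1$, an update whose successor arrives $k$ slots later is sent exactly when one of $k$ consecutive slots holds a dump. Under $U^r$ this has probability $\min(1,kr)$. Such updates occur at rate $\lambda^2\bar\lambda^{k-1}$, which gives the formula. ∎

### C. Proof of Lemma 3

By (2) and (3), it suffices to fix $y$, replace $A(t)$ by $V_y(t)+Z(t-V_y(t))$, and show that (9) is violated with exponentially small probability, uniformly in $y$. For the first inequality this follows from Lemma 2(a),(b) and McDiarmid's inequality.

For the second, choose an integer $K$ with $1/(\lambda K)\le\epsilon$ and $\bar\lambda^K\le\epsilon/3$. Put
$$S=\sum_{t\le m}V_y(t),\qquad H=\sum_{t\le m:\ V_y(t)\le K}\min\big\{K,\,Z(t-V_y(t))\big\}.$$
At least $m-2K-S/K$ slots have both $t>2K$ and $V_y(t)\le K$. Each contributes $(1-\bar\lambda^K)/\lambda$ to $\mathrm E[H]$. So for large $m$,
$$S+\mathrm E[H]\ge(1-\epsilon)S+(1-\epsilon/2)\,m/\lambda.$$
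One input bit affects at most $2K$ terms of $H$, each by at most $K$. By McDiarmid's inequality, $H\ge\mathrm E[H]-\epsilon m/(2\lambda)$ except with probability at most $\exp(-\epsilon^2m/(8\lambda^2K^4))$. Outside that event, Lemma 1(a) gives
$$\frac{S+H}m\ge(1-\epsilon)\Big(\frac Sm+\frac1\lambda\Big)\ge(1-\epsilon)\,\Phi\Big(\frac{N_y(m)+1}m\Big).\qquad∎$$

### D. Proof of Theorem 4

*Necessity.* Theorem 2 remains true if the first $s$ input bits are frozen and the maximum in (1) is restricted to inputs with that prefix. Indeed, freezing moves the two means in Appendix C by at most $s$ and $2K^2s$, which does not matter for large $m$. The stopped inputs in Lemma 4 keep the prefix once $m_0\ge s$.

Let $\bar A\le\Delta$ almost surely, and fix $s$. For each possible output $y^s$, choose an input $x^s$ that maximizes $P(y^s|x^s)$. Condition on the positive-probability event $\{X^s=x^s,\,Y^s=y^s\}$. This freezes the prefix and changes the law of the seed, which remains independent of the later arrivals. We still have $\bar A\le\Delta$ almost surely.

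The leakage $\mathcal L_n(y^s)$ of the conditioned system therefore satisfies $\liminf_n2^{\mathcal L_n(y^s)}/\log n\ge c(\Delta)>0$. By (1),
$$2^{\mathcal L_n}\ge\sum_{y^s}\Big(\max_{x^s}P(y^s|x^s)\Big)2^{\mathcal L_n(y^s)}.$$
Hence $\liminf_n2^{\mathcal L_n}/\log n\ge2^{\mathcal L_s}c(\Delta)$ for every $s$. Since $\mathcal L_s\to\infty$ by Theorem 2, we conclude that $\mathcal L_n-\log\log n\to\infty$.

*Sufficiency.* Let $r=R(\Delta)\in(\delta,r_c]$. Choose rationals $\delta<r_0<r_1<\cdots$ tending to $r$. Since $\rho(r_i)>1$, there is a nonincreasing sequence $\eta_j>0$ with
$$r_i-\psi(r_i)\le\delta-5\eta_j\qquad\text{for all }i\le j.$$
Given $0=T_0<T_1<\cdots$, let the schedule $u$ consist on $(T_j,T_{j+1}]$ of a whole number of periods of $u^{r_j}$. Then $u$ is $r$-regular.

The quantity $N_y(m)-G_m=F_m-b_m$ is additive over concatenated blocks if $B=\infty$. If $B<\infty$, it is subadditive up to $2B$, by (15). So Lemma 2(c) gives constants $K_j$, independent of the $T_i$, such that
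$$\mathrm E[N_u(m)-G_m(X,u)]\le(\delta-4.5\eta_j)m+K_j,\qquad m\le T_{j+1}.$$
For $j\ge1$, take $T_j$ so large that $\sum_{m\ge T_j}e^{-2\eta_j^2m}\le2^{-j}$ and that every $m\ge T_j$ satisfies
$$K_j\le\eta_jm/2,\qquad\eta_jm\ge1,\qquad\delta_m\ge(\delta-\eta_j)m.$$

The first checkpoint is $T_1$, and a checkpoint $m\in[T_j,T_{j+1})$ is followed by $m+\lceil\eta_jm\rceil$. The proposed dumps are always those of $u$. After a failure at $m$, the server stays silent and skips all checkpoints before $\xi(m)$. Here $\xi$ is a rapidly increasing function with $\xi(m)>m$.

Throughout the epoch after a checkpoint $m\in[T_j,T_{j+1})$,
$$N_u(t)-G_m(X,u)\le2\eta_jm+N_u(m)-G_m(X,u).$$
This is at most $(\delta-\eta_j)m\le\delta_t$ unless $G_m(X,u)$ is more than $\eta_jm$ below its mean. By monotonicity of the test and McDiarmid's inequality, a failure at $m$ has probability at most $e^{-2\eta_j^2m}$. So almost surely there are finitely many failures, and $Y$ eventually agrees with $u$. Lemma 1 gives $\bar A_n\to\Phi(r)=\Delta$ almost surely.

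It remains to count outputs. Let $j(n)=\max\{j:T_j\le n\}$, and let $k(n)$ be the number of $m\ge1$ with $\xi(m)\le n$. Among the failures before slot $n$, all but the last lie in those $k(n)$ slots. Hence
$$2^{\mathcal L_n}\le2^{k(n)}\Big(2+\frac{\log n}{\log(1+\eta_{j(n)})}\Big).$$
By letting $T_j$ and $\xi$ grow quickly, we can make $j(n)$ and $k(n)$ diverge as slowly as we wish. Since $2^{\ell_n}/\log n\to\infty$, this gives $\mathcal L_n\le\ell_n$ for all large $n$. ∎

### E. Proof of the Upper Bound in Theorem 5

Choose a rational $r<\lambda$ with $\Phi(r)<\Delta$. Choose $\lambda'\in(r,\lambda)$, and $\eta\in(0,1)$ with $\Phi(r)+80\eta/r<\Delta$. Throughout, $n$ is large. Put
$$a_j=\eta n\,2^{-j-2^j},\qquad s_j=\big\lceil\max(a_j,n^{1/3})\big\rceil.$$
Let $M$ be the first $j$ with $a_j\le n^{1/3}$, so that $M\le\lceil\log\log n\rceil$. For $j<M$ we have $s_j\le2a_j$ and $a_{j+1}\le a_j/4$. It follows that
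$$\frac{s_j^2}{s_{j+1}}\le8\eta n\,2^{-j},\qquad\sum_{i=j+1}^Ms_i\le3s_{j+1}.\tag{17}$$

Define a schedule $u$ as follows.

- It is silent through slot $s_M$.
- In $(s_{j+1},s_j]$, for $j<M$, it dumps in the first slot and then every $\lceil4s_j/(rs_{j+1})\rceil$ slots.
- After slot $s_0$ it agrees with $u^r$.

The interval $(s_{j+1},s_j]$ holds at most $rs_{j+1}/4+1$ dumps. By (17), $N_u(s_j)\le3rs_{j+1}/4+M\le rs_{j+1}$ for $j<M$. Since $s_0-s_1\to\infty$, we also have $N_u(t)\le rt$ for $t\ge s_0$.

The checkpoints are $s_M,\dots,s_0$, and each checkpoint $m\ge s_0$ is followed by $\lfloor\lambda'm/r\rfloor$. Since $s_0\ge\eta n/2$, there are at most $M+O(1)$ checkpoints before slot $n$. The server proposes the dumps of $u$ and stays silent forever after a failure. So it has at most $\log\log n+O(1)$ outputs.

By the bounds on $N_u$, checkpoint $m$ passes whenever $N_X(m)\ge\lambda'm$. Every checkpoint is at least $n^{1/3}$, so a failure has probability $o(1/n)$. Since $\bar A_n\le n+1$, failures add $o(1)$ to $\mathrm E[\bar A_n]$.

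Finally, by (17) and Lemma 1(c),
$$\sum_{t\le n}V_u(t)\le(s_M+1)^2+\sum_{j<M}\frac{5s_j^2}{rs_{j+1}}+n\Big(\Phi(r)-\frac1\lambda\Big)+o(n)\le n\Big(\Phi(r)-\frac1\lambda+\frac{80\eta}r+o(1)\Big).$$
Lemma 1(b) now gives $\mathrm E[\bar A_n]\le\Phi(r)+80\eta/r+o(1)\le\Delta$. ∎
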